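\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\miid}{\,|\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pn}{\mathbb{P}_n}
\allowdisplaybreaks

\title{Debiased machine learning for counterfactual survival functionals\\ when left truncation makes risk sets vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Available guarantees for debiased machine learning with left-truncated right-censored data require the probability of being at risk to be bounded away from zero. This fails whenever entry times are continuous and events can occur arbitrarily early. In this work, we remove the requirement. We establish asymptotic linearity of an untrimmed cross-fitted estimator of a counterfactual survival integral, even if its influence function has infinite variance, and we bound the remainder by an explicit modulus of the nuisance errors. For survival probabilities, we show that no estimator relying on the same nuisance guarantees can achieve a better rate. When the hazard and the entry density are both positive at time zero, the estimator is asymptotically normal at rate $(n/\log n)^{1/2}$, it is locally asymptotically minimax, and Wald intervals remain valid. In that case, the familiar $n^{-1/4}$ threshold for nuisance estimation must be replaced by $(\log n/n)^{1/3}$.
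\end{abstract}

\section{Introduction}

Studies of disease duration often recruit participants who already have the disease. A person can enter such a study only if the terminating event has not yet occurred, so that event times are left-truncated, and incomplete follow-up adds right censoring. Very few participants are then observed shortly after onset. Yet every survival probability depends on the hazard over this early period.

\citet{mwc} developed debiased machine learning estimators of counterfactual survival integrals for such data, allowing exposure, entry and censoring to depend on covariates. Their main inferential result, Theorem~2, gives asymptotic linearity and efficiency under consistency conditions, boundedness conditions, and the assumption that a remainder is $o_P(n^{-1/2})$. Their condition (C2c) bounds the ratio of the survival function to the at-risk probability. At time zero, this forces a positive fraction of participants to enter exactly at onset, and so it excludes every continuous entry distribution. The doubly robust methods of \citet{wyxa,wyxb} also require strict positivity. For instance, Assumption~5 of the latter article rules out events before a time by which a positive fraction of each stratum has entered. Related methods for heterogeneous effects are given by \citet{pryce}.

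Something must change when these conditions are dropped. Without covariates, \citet{woodroofe} showed that the product-limit estimator has a Gaussian limit at rate $n^{1/2}$ if $\int dF/G<\infty$, where $F$ and $G$ are the event and entry distribution functions, and that convergence may fail otherwise; see also \citet{stute}. This integral diverges for an exponential event time and a uniform entry time.

In the developments below, we allow the at-risk probability to approach zero at an arbitrary rate. Our results are expressed through a single modulus $\Omega$. If the hazard is estimated with error $\eps_n$ and all nuisance functions with error $\delta_n$, then the estimating equations-based estimator of \citet{mwc} differs from its linear approximation by $O_P\{\Omega(\eps_n,\delta_n)\}$, and its total error is of order at most
\[
\Omega(n^{-1/2},1)+\Omega(\eps_n,\delta_n)\ .
\]
We prove that this is the minimax rate for a survival probability around each distribution in a broad class. Under strict positivity it reduces to $n^{-1/2}+\eps_n\delta_n$. In general, each of the two terms keeps its classical form under its own integrability condition, and we identify both conditions exactly. We also obtain efficient Gaussian inference whenever the efficiency bound is finite or diverges slowly, provided the remainder is negligible.

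Outside survival analysis, the closest work concerns propensity scores near zero. Irregular rates and limit laws were studied by \citet{khan}, \citet{mawang} and \citet{heiler}, and instance-dependent rates by \citet{mou}. \citet{dorn} showed that thresholded doubly robust estimators support Wald inference under weak overlap but can require faster nuisance rates. Truncation differs in two respects. First, information becomes scarce along the time axis within each covariate stratum. As a result, the product rule for mean squared nuisance errors can survive even though the weights are unbounded. Second, the model is not convex: a mixture of distributions under which entry and event times are independent generally makes them dependent, and this can be detected. Our lower bound uses the structure-agnostic formulation of \citet{bkw} and \citet{jin} and random signs as in \citet{robins}. Its new ingredient is a nested perturbation that confines all induced dependence to the truncated region. The use of moduli to describe minimax rates goes back to \citet{donoho}.

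Section~\ref{s:setup} introduces the model. Section~\ref{s:param} defines the modulus and bounds the linearization error, and Section~\ref{s:est} describes the estimator. Section~\ref{s:inf} contains the inferential results and the lower bound, which are applied to two examples in Section~\ref{s:ex}. Limitations are discussed in Section~\ref{s:concl}. Proofs appear in Parts A and B of the supplementary materials.

\section{Statistical setup and identification}\label{s:setup}

\subsection{Notation and examples}

In the target population, with distribution $P^*$, each person has covariates $Z\in\mathbb{R}^p$, a binary exposure $A$, an entry time $W\geq0$ and an event time $T>0$. We write $X:=(A,Z)$ and $x:=(a,z)$. For a fixed exposure level $a_0$ and a known kernel $\varphi$, the estimand is
\[
\psi_0:=E^*\{\mu_0(Z)\}\ ,\qquad \mu_0(z):=E^*\{\varphi(T,z)\miid A=a_0,Z=z\}\ .
\]
Under the usual causal conditions, this is the mean of $\varphi(T(a_0),Z)$, where $T(a_0)$ is the counterfactual event time. The kernel $I(t\geq t_0)$ gives a survival probability, and taking $A\equiv a_0$ gives marginal summaries.

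Only persons with $T\geq W$ are sampled, and they have a censoring time $C\geq W$. We observe $n$ independent copies of $O:=(Y,\Delta,W,X)\sim P_0$, where $Y:=\min(T,C)$ and $\Delta:=I(T\leq C)$. We use $P_0$ and $E_0$ for all variables in the observable population, and write $\Pn$ for the empirical distribution. The at-risk probability is $R_0(u\miid x):=P_0(W\leq u\leq Y\miid X=x)$. Two settings motivate our work:
\begin{enumerate}
\item[(1)] a prevalent cohort, in which the hazard is positive at zero and $R_0(u\miid x)$ is of order $u$;
\item[(2)] polynomial thinning, in which both behave like arbitrary powers of $u$.
\end{enumerate}

\subsection{Identification}

We fix $\tau<\infty$ and $\kappa\geq1$. Integrals in $du$ are over $[0,\tau]$ unless stated otherwise, and we often omit the arguments $(u,X)$. We write $\lesssim$ for inequality up to a constant and $\asymp$ for equality of orders, and we set $0/0:=0$. The following conditions are assumed throughout:
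\begin{enumerate}
\item[(A1)] $W\leq\tau$, and $t\mapsto\varphi(t,z)$ is right-continuous and constant on $[\tau,\infty)$, with supremum norm and total variation at most $\kappa$;
\item[(A2)] given $X=x$, $T$ has a hazard $\lambda_0(u\miid x)\leq m(u,x)$ on $[0,\tau]$, for an envelope $m$ with $\int m(u,x)\,du\leq\kappa$ for all $x$ and $E_0\int m\,du\geq1/\kappa$;
\item[(A3)] $R_0>0$ almost everywhere on $\{m>0\}$, and $\pi_0(z):=P_0(A=a_0\miid Z=z)\geq1/\kappa$;
\item[(B1)] $T$ and $W$ are independent given $X$ under $P^*$;
\item[(B2)] $T$ and $C$ are independent given $(W,X)$ under $P_0$.
\end{enumerate}
The envelope need not be known, and a constant envelope is the typical case. Condition (A3) asks only that the risk set be nonempty in the population at times when events are possible. It places no lower bound on $R_0$ and no moment condition on $1/R_0$.

Let $S_0(t\miid x):=\exp\{-\int_0^t\lambda_0(u\miid x)\,du\}$, $G_0(w\miid x):=P_0(W\leq w\miid X=x)$ and $Q_0(u\miid w,x):=P_0(C\geq u\miid W=w,X=x)$. Given $X$, uncensored event times have subdensity $R_0\lambda_0$, so $\lambda_0$ is identified. The observable law of $(W,X)$ has density proportional to $S_0(W\miid X)$ relative to its target law. Hence
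\begin{equation}\label{eq:id}
\psi_0=\Psi(P_0):=\frac{1}{\bar\gamma_0}E_0\left\{\frac{\mu_0(Z)}{S_0(W\miid X)}\right\},\qquad \bar\gamma_0:=E_0\left\{\frac{1}{S_0(W\miid X)}\right\}.
\end{equation}

\section{Study of the target parameter}\label{s:param}

We use the parametrization of \citet{mwc}. Let $\eta=(\pi,G,Q,\lambda)$ be a candidate for $\eta_0:=(\pi_0,G_0,Q_0,\lambda_0)$, with $G$ supported on $[0,\tau]$. Denote its survival function by $S$ and its exposure probabilities by $\pi(a\miid z)$, and define
\begin{gather*}
R_\eta(u\miid x):=\int_{[0,u]}\frac{S(u\miid x)}{S(w\miid x)}Q(u\miid w,x)\,G(dw\miid x)\ ,\qquad
\Gamma_\eta(u,x):=\int_{(u,\tau]}\frac{G(dw\miid x)}{S(w\miid x)}\ ,\\
\gamma_\eta(x):=\int\frac{G(dw\miid x)}{S(w\miid x)}\ ,\qquad
\beta_\eta(x):=\frac{I(a=a_0)}{\pi(z)}\sum_{a'}\pi(a'\miid z)\gamma_\eta(a',z)\ ,\\
L_\eta(u,z):=\int_{(u,\tau]}S(t\miid a_0,z)\,\varphi(dt,z)\ ,\qquad \mu_\eta(z):=\varphi(0,z)+L_\eta(0,z)\ .
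\end{gather*}
For a function $f$ of $(u,x)$, we write
\[
\int f\,dM_\eta:=\Delta I(Y\leq\tau)f(Y,X)-\int I(W\leq u\leq Y)f(u,X)\lambda(u\miid X)\,du\ .
\]
With $c_\eta:=\mu_\eta\Gamma_\eta-\beta_\eta L_\eta$ and $f_\eta:=c_\eta/R_\eta$, we set
\[
U_\eta(O):=\frac{\mu_\eta(Z)}{S(W\miid X)}+\int f_\eta\,dM_\eta\ ,\qquad
V_\eta(O):=\frac{1}{S(W\miid X)}+\int\frac{\Gamma_\eta}{R_\eta}\,dM_\eta\ .
\]
A subscript $0$ indicates evaluation at $\eta_0$. The influence function derived by \citet{mwc} is $\phi_0:=(U_0-\psi_0V_0)/\bar\gamma_0$.

We call $\eta$ \emph{admissible} if $\lambda\leq m$, $\pi\geq1/\kappa$ and $R_0\leq\kappa R_\eta$. The last inequality allows $R_\eta$ to vanish, but not faster than $R_0$. Since $R_0\leq1$, it is weaker than $1/R_\eta\leq\kappa$. To measure the error of $\eta$, we let $H_\eta(w,u\miid x):=\int_{[0,w]}Q(u\miid w',x)\,G(dw'\miid x)$ be the probability it assigns to $\{W\leq w,C\geq u\}$, and we define
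\begin{gather*}
d_\eta(x):=\sup_{w,u\in[0,\tau]}\left|H_\eta(w,u\miid x)^{1/2}-H_0(w,u\miid x)^{1/2}\right|,\\
\eps(\eta)^2:=E_0\int\frac{(\lambda-\lambda_0)^2}{m}R_0\,du\ ,\qquad
\delta(\eta)^2:=E_0\{d_\eta(X)^2\}+E_0\{(\pi-\pi_0)(Z)^2\}\ .
\end{gather*}
Both errors refer to the observable population, in which learners are trained. When $\lambda_0\asymp m$, $\eps(\eta)^2$ has the order of the mean squared relative error of the hazard at observed events. It therefore demands little accuracy where few people are at risk. The quantity $d_\eta(x)$ is at most the $L_2$ distance between the root densities of the two conditional laws of $(W,C)$, and it can be small when $G$ and $Q$ are step functions.

Let $\mathcal H(\eps)$ be the set of functions $h(u,x)\in[0,1]$ with $E_0\int R_0h^2m\,du\leq\eps^2$. Our results depend on the modulus
\begin{equation}\label{eq:mod}
\Omega(\eps,\delta):=\sup\left\{E_0\int h\,\min\left(1,\frac{d(X)}{R_0^{1/2}}\right)m\,du\ :\ h\in\mathcal H(\eps),\ d\geq0,\ E_0\{d(X)^2\}\leq\delta^2\right\}.
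\end{equation}
Here, $h$ represents the relative error in the hazard, and the second factor represents the relative error in the at-risk probability. Because $\phi_0$ may have infinite variance, we measure functions $F$ of $O$ by the norms
\[
\|F\|_{(t)}:=\sup\left\{E_0(|F|g):0\leq g\leq1,\ E_0(g^2)\leq t^2\right\},\qquad t>0\ .
\]

\begin{thm}\label{thm:lin}
The function $\phi_0$ is integrable with mean zero. Let $0<t\leq1$ and $t\leq\eps\leq\delta$, and let $\eta$ be admissible with $\eps(\eta)\leq\eps$ and $\delta(\eta)\leq\delta$. Then, with constants depending only on $\kappa$,
\[
\|U_0\|_{(t)}\lesssim\Omega(t,1)\ ,\qquad |P_0(U_\eta-U_0)|+\|U_\eta-U_0\|_{(t)}\lesssim\Omega(\eps,\delta)\ .
\]
The same inequalities hold with $V$ in place of $U$.
\end{thm}

The next result determines when these bounds take their classical form.

\begin{prop}\label{prop:lim}
Define $I_1^2:=E_0\int mR_0^{-1}du$ and $I_2^2:=\operatorname{ess\,sup}_x\int mR_0^{-2}du$, both possibly infinite. Then $\Omega(t,1)\leq I_1t$ and $\Omega(\eps,\delta)\leq I_2\eps\delta$. Moreover, $\Omega(t,1)/t\to I_1$ and $\Omega(t,t)/t^2\to I_2$ as $t\downarrow0$.
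\end{prop}

Finiteness of $I_1$ is a version of Woodroofe's condition with covariates and censoring. The product rule requires the strictly stronger condition $I_2<\infty$.

\section{Estimation procedure}\label{s:est}

We fix $K\geq2$ and split the indices into folds $\mathcal V_1,\ldots,\mathcal V_K$ whose sizes differ by at most one. As usual in cross-fitting \citep{dml}, $\eta_{k,n}$ is an estimator of $\eta_0$ computed without fold $k$. For $i\in\mathcal V_k$, let $\hat U_i:=U_{\eta_{k,n}}(O_i)$ and $\hat V_i:=V_{\eta_{k,n}}(O_i)$. We define
\[
\psi_n:=\frac1K\sum_{k=1}^K\frac{\sum_{i\in\mathcal V_k}\hat U_i}{\sum_{i\in\mathcal V_k}\hat V_i}\ ,\qquad
\hat\sigma_n^2:=\frac{\frac1n\sum_{i=1}^n(\hat U_i-\psi_n\hat V_i)^2}{(\frac1n\sum_{i=1}^n\hat V_i)^2}\ .
\]
The estimator $\psi_n$ is the one denoted $\psi_n^{**}$ by \citet{mwc}, and $\hat\sigma_n^2$ is a sandwich variance estimator. Neither involves trimming.

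Admissibility can be enforced when the order of $R_0$ is known. Suppose that $\underline R\leq R_0\leq\kappa\underline R$ for a known function $\underline R$, such as a small multiple of $u$ in a prevalent cohort. We may then use $\max(R_\eta,\underline R)$ in place of $R_\eta$. This does not increase $|R_\eta-R_0|$, and all upper bounds below hold with the same proofs.

\section{Large-sample inferential results}\label{s:inf}

\subsection{Pointwise statistical inference}

We impose two conditions on the nuisance estimators:
\begin{enumerate}
\item[(C1)] with probability tending to one, each $\eta_{k,n}$ is admissible;
\item[(C2)] $\max_k\eps(\eta_{k,n})=O_P(\eps_n)$ and $\max_k\delta(\eta_{k,n})=O_P(\delta_n)$, where $n^{-1/2}\leq\eps_n\leq\delta_n\leq1$ and $\eps_n\to0$.
\end{enumerate}
We write $\omega_n:=\Omega(n^{-1/2},1)$ and $r_n:=\Omega(\eps_n,\delta_n)$.

\begin{thm}\label{thm:main}
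Under conditions (C1)--(C2), $\omega_n$ and $r_n$ tend to zero, and:
\begin{enumerate}
\item[(i)] $\psi_n=\psi_0+\Pn\phi_0+O_P(r_n)$;
\item[(ii)] $\Pn\phi_0=O_P(\omega_n)$, so that $\psi_n-\psi_0=O_P(\omega_n+r_n)$;
\item[(iii)] $n^{-1/2}\hat\sigma_n=n^{-1/2}(\Pn\phi_0^2)^{1/2}+O_P(r_n)$.
\end{enumerate}
\end{thm}

In comparison with Theorem~2 of \citet{mwc}, the lower bound on the at-risk probability is gone, and the remainder is bounded rather than assumed to be small. Furthermore, $\delta_n=1$ is always allowed, so that consistency requires a consistent estimator of the hazard alone. Their theorem also requires one of the entry distribution.

We next turn to Gaussian inference. We can write $\phi_0=\zeta+\int f_*\,dM_0$, where
\[
\zeta:=\frac{\mu_0(Z)-\psi_0}{\bar\gamma_0S_0(W\miid X)}\ ,\qquad f_*:=\frac{c_*}{R_0}\ ,\qquad c_*:=\frac{(\mu_0-\psi_0)\Gamma_0-\beta_0L_0}{\bar\gamma_0}\ .
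\]
We define the truncated efficiency bound and the corresponding scale by
\[
v(s):=E_0(\zeta^2)+E_0\int f_*^2I(|f_*|\leq s)R_0\lambda_0\,du\ ,\qquad \sigma_n:=n^{-1/2}\sup\{s\geq0:nv(s)\geq s^2\}\ .
\]

\begin{thm}\label{thm:gauss}
Suppose that conditions (C1)--(C2) hold, that $v$ is eventually positive with $v(2s)/v(s)\to1$ as $s\to\infty$, and that $r_n=o(n^{-1/2}\sigma_n)$.
\begin{enumerate}
\item[(i)] $n^{1/2}(\psi_n-\psi_0)/\sigma_n$ converges in distribution to $\mathcal N\sim N(0,1)$, and $\hat\sigma_n/\sigma_n\to1$ in probability. Wald intervals based on $\hat\sigma_n$ therefore have asymptotically nominal coverage.
\item[(ii)] There are laws $P_{n,\theta}$ satisfying (B1)--(B2), with $P_{n,0}=P_0$ and $P_{n,\theta}^n$ contiguous to $P_0^n$, such that for all estimators $T_n$ and all bounded, continuous and nondecreasing losses $\varrho\geq0$,
\[
\sup_{\Theta\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\theta\in\Theta}\ E_{n,\theta}\,\varrho\left(n^{1/2}|T_n-\Psi(P_{n,\theta})|/\sigma_n\right)\ \geq\ E\varrho(|\mathcal N|)\ .
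\]
Equality holds for $T_n=\psi_n$.
\end{enumerate}
\end{thm}

If the efficiency bound $v(\infty)$ is finite and positive, the condition on $v$ is automatic and $\sigma_n^2\to v(\infty)$. Thus, once $r_n=o(n^{-1/2})$, a finite bound suffices for $n^{1/2}$-rate efficiency. If the bound diverges slowly, the same intervals remain valid and optimal, and the analyst need not know which case holds.

\subsection{Uniform statistical inference}

The expansion also holds for the entire counterfactual survival curve. We denote by $\psi_n(s)$, $\psi_0(s)$ and $\phi_{0,s}$ the quantities corresponding to the kernel $I(t\geq s)$.

\begin{thm}\label{thm:unif}
Under conditions (C1)--(C2),
\[
\sup_{0<s\leq\tau}|\psi_n(s)-\psi_0(s)-\Pn\phi_{0,s}|=O_P(r_n)\qquad\text{and}\qquad\sup_{0<s\leq\tau}|\Pn\phi_{0,s}|=O_P(\omega_n)\ .
\]
\end{thm}

\subsection{Optimality of the rate}

We now ask whether another procedure could make better use of the same nuisance estimates. Following \citet{bkw}, we hold the estimates fixed and vary the truth. In this subsection, $\eta_0$ plays the role of the estimate. Let $\mathcal P(\eps,\delta)$ consist of the observed data laws $P$ such that (B1)--(B2) hold, the hazard is at most $m$, $1/2\leq dP/dP_0\leq2$, and the two errors of $\eta_0$, computed with $P$ as the truth, are at most $\eps$ and $\delta$.

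Each such $P$ satisfies (A1)--(A3) and makes $\eta_0$ admissible, with $4\kappa$ in place of $\kappa$. Its modulus is within a constant factor of $\Omega$. Since the constants in Theorem~\ref{thm:lin} depend only on $\kappa$, the proof of Theorem~\ref{thm:main} shows that $\psi_n$, computed with $\eta_{k,n}=\eta_0$, has error $O_P(\omega_n+r_n)$ uniformly over $\mathcal P(\eps_n,\delta_n)$.

For the converse, we write $G^*(w\miid x):=P^*(W\leq w\miid X=x)$ and assume that:
\begin{enumerate}
\item[(D1)] $\varphi(t,z)=I(t\geq t_0)$ for some $t_0\in(0,\tau]$, $0<\psi_0<1$, and the law of $Z$ has no atoms;
\item[(D2)] $m/\kappa\leq\lambda_0\leq m/2$ and $Q_0(\tau\miid w,x)\geq1/\kappa$;
\item[(D3)] $R_0(u\miid a_0,z)\leq\kappa R_0(u\miid a,z)$ and $m(u,a,z)\leq\kappa m(u,a_0,z)$ for each exposure level $a$;
\item[(D4)] $P^*\{A=a_0,\,T\leq\tau,\,G^*(T\miid X)\leq1/2\}>0$.
\end{enumerate}
Condition (D2) says that the envelope is tight and that any thinning is due to truncation. Condition (D3) says that the other exposure group is no harder to study than the group of interest, and is vacuous for marginal estimands. Condition (D4) says that events can precede the median entry time. Given (D2)--(D3), it holds whenever $R_0$ is not essentially bounded away from zero on $\{m>0\}$.

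\begin{thm}\label{thm:lower}
Under conditions (D1)--(D4), there is a constant $c>0$, not depending on $(n,\eps,\delta)$, such that for all $n^{-1/2}\leq\eps\leq\delta\leq1$,
\[
\inf_{T_n}\ \sup_{P\in\mathcal P(\eps,\delta)}P^n\left[|T_n-\Psi(P)|\geq c\left\{\Omega(n^{-1/2},1)+\Omega(\eps,\delta)\right\}\right]\ \geq\ \frac14\ .
\]
\end{thm}

Together with Proposition~\ref{prop:lim}, this gives two exact characterizations under (D1)--(D4). With sufficiently accurate nuisance estimates, the rate $n^{-1/2}$ is attainable if and only if $I_1<\infty$. It is attainable for every sequence $\eps_n=\delta_n=o(n^{-1/4})$ if and only if $I_2<\infty$.

\section{Revisiting motivating examples}\label{s:ex}

The calculations for this section are given in Part B of the supplementary materials.

\subsection*{Example 1: prevalent cohort}

Suppose that $m$ is constant and $u/\kappa\leq R_0(u\miid x)\leq\kappa u$ on $[0,\tau]$. Suppose also that $R_0(u\miid x)/u\to\dot R_0(x)$ and $\lambda_0(u\miid x)\to\lambda_0(0\miid x)$ as $u\downarrow0$. We define
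\[
\sigma_*^2:=\frac12E_0\left\{\frac{c_*(0,X)^2\lambda_0(0\miid X)}{\dot R_0(X)}\right\}.
\]
For a survival probability, $\sigma_*^2>0$ as soon as $\lambda_0(0\miid a_0,Z)>0$ with positive probability. Whenever $\sigma_*^2>0$, the efficiency bound is infinite, but $v(s)\sim2\sigma_*^2\log s$. In addition, $\Omega(\eps,\delta)\lesssim\eps^{1/2}\delta$, with equality of orders if $\delta^2\leq\eps\leq\delta\leq1$. By Theorem~\ref{thm:gauss}, conditions (C1)--(C2) and $\eps_n^{1/2}\delta_n=o\{(\log n/n)^{1/2}\}$ then imply that
\[
(n/\log n)^{1/2}(\psi_n-\psi_0)\ \stackrel{d}{\longrightarrow}\ N(0,\sigma_*^2)\ ,
\]
and the constant $\sigma_*^2$ cannot be improved. A common nuisance rate $o\{(\log n/n)^{1/3}\}$ is therefore sufficient. Under (D1)--(D4), no estimator attains this rate of convergence uniformly if the common nuisance rate is of larger order than $(\log n/n)^{1/3}$.

\subsection*{Example 2: polynomial thinning}

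Suppose that $m(u,x)\asymp u^{p_T-1}$ and $R_0(u\miid x)\asymp u^{p_W}$ uniformly in $x$, for some $p_T,p_W>0$. The orders of $\omega_n$ and $\Omega(\delta,\delta)$ depend only on $\alpha:=p_T/p_W$ and are listed in Table~\ref{tab}. The last column is the common nuisance rate at which the two coincide. Below it, $r_n=o(\omega_n)$. Above it, under (D1)--(D4), nuisance error determines the minimax rate. For $1<\alpha\leq2$, the efficiency bound is finite and yet $o(n^{-1/4})$ nuisance rates do not suffice for any estimator.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Range of $\alpha$ & $\omega_n$ & $\Omega(\delta,\delta)$ as $\delta\downarrow0$ & Critical nuisance rate\\
\midrule
$\alpha>2$ & $n^{-1/2}$ & $\delta^2$ & $n^{-1/4}$\\
$\alpha=2$ & $n^{-1/2}$ & $\delta^2\{\log(1/\delta)\}^{1/2}$ & $(n\log n)^{-1/4}$\\
$1<\alpha<2$ & $n^{-1/2}$ & $\delta^{3\alpha/(1+\alpha)}$ & $n^{-(1+\alpha)/(6\alpha)}$\\
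$\alpha=1$ & $(\log n/n)^{1/2}$ & $\delta^{3/2}$ & $(\log n/n)^{1/3}$\\
$1/2<\alpha<1$ & $n^{-\alpha/(1+\alpha)}$ & $\delta^{3\alpha/(1+\alpha)}$ & $n^{-1/3}$\\
$\alpha=1/2$ & $n^{-1/3}$ & $\delta\log(1/\delta)$ & $n^{-1/3}/\log n$\\
$\alpha<1/2$ & $n^{-\alpha/(1+\alpha)}$ & $\delta^{2\alpha}$ & $n^{-1/(2+2\alpha)}$\\
\bottomrule
\end{tabular}
\caption{Orders of the sampling error and of the remainder under polynomial thinning.}\label{tab}
\end{table}

\section{Concluding remarks}\label{s:concl}

Vanishing risk sets do not by themselves invalidate debiased inference with truncated data. They change the attainable rate and the accuracy required of the nuisance estimators, and the modulus \eqref{eq:mod} quantifies both effects.

Some restrictions remain. Our conditions are not nested with those of \citet{mwc}, since our explicit remainder bound needs an estimator of the hazard itself. Their high-level condition can also be stated for step-function estimators of the survival curve, for which remainders are difficult to bound \citep{ying}. We also keep the propensity score and the probability of surviving to $\tau$ bounded away from zero, and we require the estimated at-risk probability not to vanish faster than the true one. Finally, Theorem~\ref{thm:lower} concerns nuisance guarantees stated in the observable population. It does not rule out gains from further information, such as smoothness of the hazard near zero.

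\begin{thebibliography}{99}\small
\bibitem[Balakrishnan et al.(2023)]{bkw} Balakrishnan, S., Kennedy, E.~H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Chernozhukov et al.(2018)]{dml} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68.
\bibitem[Donoho and Liu(1991)]{donoho} Donoho, D.~L. and Liu, R.~C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19:633--667.
\bibitem[Dorn(2025)]{dorn} Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.
\bibitem[Heiler and Kazak(2021)]{heiler} Heiler, P. and Kazak, E. (2021). Valid inference for treatment effect parameters under irregular identification and many extreme propensity scores. \emph{Journal of Econometrics}, 222:1083--1108.
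\bibitem[Jin and Syrgkanis(2024)]{jin} Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
\bibitem[Khan and Tamer(2010)]{khan} Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 78:2021--2042.
\bibitem[Ma and Wang(2020)]{mawang} Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \emph{Journal of the American Statistical Association}, 115:1851--1860.
\bibitem[Morenz et al.(2024)]{mwc} Morenz, E.~R., Wolock, C.~J., and Carone, M. (2024). Debiased machine learning for counterfactual survival functionals based on left-truncated right-censored data. arXiv:2411.09017.
\bibitem[Mou et al.(2023)]{mou} Mou, W., Ding, P., Wainwright, M.~J., and Bartlett, P.~L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.
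\bibitem[Pryce et al.(2026)]{pryce} Pryce, M., Diaz-Ordaz, K., Keogh, R.~H., and Vansteelandt, S. (2026). Targeted learning of heterogeneous treatment effect curves for right censored or left truncated time-to-event data. arXiv:2603.26502.
\bibitem[Robins et al.(2009)]{robins} Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321.
\bibitem[Stute and Wang(2008)]{stute} Stute, W. and Wang, J.-L. (2008). The central limit theorem under random truncation. \emph{Bernoulli}, 14:604--622.
\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Wang et al.(2024a)]{wyxa} Wang, Y., Ying, A., and Xu, R. (2024a). Doubly robust estimation under covariate-induced dependent left truncation. \emph{Biometrika}, 111:789--808.
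\bibitem[Wang et al.(2024b)]{wyxb} Wang, Y., Ying, A., and Xu, R. (2024b). A liberating framework from truncation and censoring, with application to learning treatment effects. arXiv:2411.18879.
\bibitem[Woodroofe(1985)]{woodroofe} Woodroofe, M. (1985). Estimating a distribution function with truncated data. \emph{Annals of Statistics}, 13:163--177.
\bibitem[Ying(2023)]{ying} Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.
\end{thebibliography}

\newpage
\section*{Supplementary materials}
\section*{Part A: proofs of theorems}

We first establish four lemmas, in which constants depend only on $\kappa$. For a function $h$ of $(u,x)$, we write $\bar h(x):=\int h(u,x)m(u,x)\,du$. Since $R_0\leq1$, we have $\Omega(\eps,1)=\sup_{h\in\mathcal H(\eps)}E_0\bar h$.

\begin{lemma}\label{lem:mod}
(a) $\Omega$ is nondecreasing in each argument, $\Omega(b\eps,b'\delta)\leq bb'\Omega(\eps,\delta)$ for $b,b'\geq1$, and $\Omega(\eps,\delta)\gtrsim\eps\delta$ for $\eps,\delta\leq1$.
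(b) $\Omega(\eps,1)\to0$ as $\eps\downarrow0$.
(c) $E_0\bar h^2\lesssim\Omega(\eps,\eps)$ for $h\in\mathcal H(\eps)$. In particular, $\Omega(\eps,1)^2\lesssim\Omega(\eps,\eps)$.
\end{lemma}

\begin{proof}
For the upper bound in (a), replace $(h,d)$ by $(h/b,d/b')$. For the lower bound, take $h\equiv\eps\kappa^{-1/2}$ and $d\equiv\delta$. For (b), the Cauchy--Schwarz inequality gives $E_0\bar h\leq E_0\int mI(R_0\leq s)\,du+(\kappa/s)^{1/2}\eps$, and the first term vanishes as $s\downarrow0$ by (A3). For (c), let $d(x)^2:=\int R_0h^2m\,du$, so that $E_0d^2\leq\eps^2$. If $d(x)=0$, then $\bar h(x)=0$. Otherwise, two applications of the Cauchy--Schwarz inequality give
\[
\bar h^2\leq\int h\min\left(1,\frac{d}{R_0^{1/2}}\right)m\,du\int h\left(1+\frac{R_0^{1/2}}{d}\right)m\,du\leq(\kappa+\kappa^{1/2})\int h\min\left(1,\frac{d}{R_0^{1/2}}\right)m\,du\ .
\]
It remains to take expectations.
\end{proof}

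For a function of $s\in(0,\tau]$, we denote by $\|\cdot\|_v$ the sum of its supremum norm and its total variation.

\begin{lemma}\label{lem:mean}
Let $F$ be integrable, let $\mathbb P_N$ be based on $N$ independent draws from $P_0$, and let $t=N^{-1/2}$.
(a) $E|(\mathbb P_N-P_0)F|\leq3\|F\|_{(t)}$ and $E\{t(\mathbb P_NF^2)^{1/2}\}\leq2\|F\|_{(t)}$.
(b) If $s\mapsto B_s(O)$ is left-continuous with $\|B(O)\|_v\leq F(O)$, then $E\sup_s|(\mathbb P_N-P_0)B_s|\lesssim\|F\|_{(t)}$.
\end{lemma}

\begin{proof}
If $P_0(F\neq0)\leq t^2$, then $\|F\|_{(t)}=E_0|F|$ and (a) is immediate. Otherwise, choose $b>0$ such that $g:=\min(|F|/b,1)$ satisfies $E_0g^2=t^2$. Split $F$ into $F_1:=FI(|F|\leq b)$ and $F_2:=F-F_1$. Then
\[
E_0|F_2|\leq E_0(|F|g)\qquad\text{and}\qquad t(E_0F_1^2)^{1/2}\leq bt^2=bE_0g^2\leq E_0(|F|g)\ .
\]
Second moment bounds for $F_1$ and first moment bounds for $F_2$ give (a).

For (b), let $A_i(s)$ be the variation of $B(O_i)$ on $(0,s]$, and let $\Sigma^2:=\sum_iF(O_i)^2$. The nondecreasing function $s\mapsto\sum_iF(O_i)A_i(s)$ takes values in $[0,\Sigma^2]$, and its increment between $s$ and $s'$ dominates $\sum_i\{B_s(O_i)-B_{s'}(O_i)\}^2$. The vectors $(B_s(O_i))_{i\leq N}$ are thus covered by $1+\Sigma^2/r^2$ Euclidean balls of radius $r$. Symmetrization and Dudley's entropy bound \citep[Lemma 2.3.1 and Corollary 2.2.8]{vw} show that the expectation in (b) is at most a constant times $E\Sigma/N$, and (a) applies.
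\end{proof}

For a hazard $\lambda$ with $|\lambda-\lambda_0|\leq m$, we set $h:=|\lambda-\lambda_0|/m$ and
\[
q(x):=\bar h(x)+\bar h(a_0,z)+E_0\{\bar h(X)\miid Z=z\}\ .
\]
Since $\pi_0\geq1/\kappa$, we have $E_0q^2\lesssim E_0\bar h^2$.

\begin{lemma}\label{lem:taylor}
The difference $\mu_\eta(Z)/S(W\miid X)-\mu_0(Z)/S_0(W\miid X)$ is $O\{q(X)\}$, and its mean is $E_0\int c_0(\lambda-\lambda_0)\,du+O(E_0\bar h^2)$.
\end{lemma}

\begin{proof}
Both cumulative hazards are at most $2\kappa$. Expanding the exponential and using Fubini's theorem, we obtain
\begin{align*}
\frac1{S(w\miid x)}&=\frac{1}{S_0(w\miid x)}\left\{1+\int_0^w(\lambda-\lambda_0)(u\miid x)\,du\right\}+O\{\bar h(x)^2\}\ ,\\
\mu_\eta(z)&=\mu_0(z)-\int L_0(u,z)(\lambda-\lambda_0)(u\miid a_0,z)\,du+O\{\bar h(a_0,z)^2\}\ .
\end{align*}
We multiply these expansions. The first linear term has mean $E_0\int\mu_0\Gamma_0(\lambda-\lambda_0)\,du$. The second has mean $-E_0\int\beta_0L_0(\lambda-\lambda_0)\,du$, because $E_0\{1/S_0(W\miid X)\miid Z=z\}=\pi_0(z)\beta_0(a_0,z)$. All other terms are $O(q^2)$.
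\end{proof}

We next define $D(x):=d_\eta(x)+E_0\{d_\eta(X)\miid Z=z\}+|\pi-\pi_0|(z)$ and $\ell:=\min(1,D/R_0^{1/2})$. We note that $E_0D^2\leq9\delta(\eta)^2$.

\begin{lemma}\label{lem:weight}
If $\eta$ is admissible, then $R_0|f_\eta|\lesssim1$ and $R_0|f_\eta-f_0|\lesssim\ell+q$ on $\{R_0>0\}$. The same bounds hold with $\beta_\eta/R_\eta$ in place of $f_\eta$.
\end{lemma}

\begin{proof}
The functions $\mu_\eta$, $L_\eta$, $\Gamma_\eta$, $\gamma_\eta$ and $\beta_\eta$ are bounded and $R_0/R_\eta\leq\kappa$, which gives the first bound.

We have $|\mu_\eta-\mu_0|+|L_\eta-L_0|\lesssim\bar h(a_0,z)$. Since $H_\eta(w,0\miid x)=G(w\miid x)$, we also have $|G-G_0|\leq2d_\eta$. Replacing $1/S$ by the bounded monotone function $1/S_0$ and integrating by parts yields $|\Gamma_\eta-\Gamma_0|+|\gamma_\eta-\gamma_0|\lesssim\bar h+d_\eta$. It follows that
\[
|\beta_\eta-\beta_0|\lesssim|\pi-\pi_0|+E_0\{|\gamma_\eta-\gamma_0|(X)\miid Z=z\}\lesssim D+q\ .
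\]
All these differences are bounded, and so $|c_\eta-c_0|+|\beta_\eta-\beta_0|\lesssim\min(1,D)+q\leq\ell+q$.

It remains to prove that $|R_0/R_\eta-1|\lesssim\ell+q$. If $d_\eta>R_0^{1/2}$, then $\ell=1$ and admissibility suffices. Suppose then that $d_\eta\leq R_0^{1/2}$, and define
\[
R'(u\miid x):=\int_{[0,u]}\frac{S_0(u\miid x)}{S_0(w\miid x)}H_\eta(dw,u\miid x)\ .
\]
The integrand is monotone in $w$ and lies in $[e^{-\kappa},1]$. In particular, $H_0(u,u\miid x)\leq e^\kappa R_0(u\miid x)$. Integration by parts gives
\[
|R'-R_0|\leq2\sup_{w\leq u}|H_\eta-H_0|(w,u\miid x)\leq2d_\eta\left\{d_\eta+2H_0(u,u\miid x)^{1/2}\right\}\lesssim d_\eta R_0^{1/2}\leq R_0\ .
\]
Also, $e^{-\bar h}R'\leq R_\eta\leq e^{\bar h}R'$. Hence $|R_\eta-R_0|\lesssim R_0(\bar h+d_\eta/R_0^{1/2})$, and we conclude by dividing by $R_\eta\geq R_0/\kappa$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lin}}

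It suffices to study $U$, since $V$ is the special case $\varphi\equiv1$. We have $h\in\mathcal H(\eps)$, and so $E_0q^2\lesssim\Omega(\eps,\eps)$ by Lemma~\ref{lem:mod}(c). For a nonnegative function $b$ of $(u,x)$, let
\[
J_1(b):=\Delta I(Y\leq\tau)\frac{b(Y,X)}{R_0(Y\miid X)}\ ,\qquad J_2(b):=\int I(W\leq u\leq Y)\frac{b\,m}{R_0}\,du\ .
\]
We can write
\begin{equation}\label{eq:decomp}
U_\eta-U_0=\left\{\frac{\mu_\eta(Z)}{S(W\miid X)}-\frac{\mu_0(Z)}{S_0(W\miid X)}\right\}+\int(f_\eta-f_0)\,dM_0-\int I(W\leq u\leq Y)f_\eta(\lambda-\lambda_0)\,du\ .
\end{equation}
Lemmas~\ref{lem:taylor} and \ref{lem:weight} then give $|U_0|\lesssim F_0$ and $|U_\eta-U_0|\lesssim F_\eta$, where
\[
F_0:=1+J_1(1)+J_2(1)\ ,\qquad F_\eta:=q+J_1(\ell+q)+J_2(\ell+q)+J_2(h)\ .
\]

We now bound the norms of these envelopes. Take $g(O)\in[0,1]$ with $E_0g^2\leq t^2$, and define
\[
g_1(u,x):=E_0(g\miid Y=u,\Delta=1,X=x)\frac{\lambda_0(u\miid x)}{m(u,x)}\ ,\qquad g_2(u,x):=E_0(g\miid W\leq u\leq Y,X=x)\ .
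\]
Then $E_0\{gJ_j(b)\}=E_0\int b\,g_jm\,du$ for $j=1,2$. Jensen's inequality shows that $g_1\in\mathcal H(t)$. With $d_g(x)^2:=E_0(g^2\miid X=x)$, the Cauchy--Schwarz inequality shows that $g_2\leq\min(1,d_g/R_0^{1/2})$, which also implies that $g_2\in\mathcal H(\kappa^{1/2}t)$. By Lemma~\ref{lem:mod}, we find that $E_0(gF_0)\leq t+E_0(\bar g_1+\bar g_2)\lesssim\Omega(t,1)$ and
\begin{align*}
E_0(gF_\eta)&=E_0(gq)+\sum_{j=1}^2\left\{E_0\int g_j\ell\,m\,du+E_0(q\bar g_j)\right\}+E_0\int hg_2m\,du\\
&\lesssim t^2+E_0q^2+\Omega(t,\delta)+E_0(\bar g_1^2+\bar g_2^2)+\Omega(\eps,t)\ \lesssim\ \Omega(\eps,\delta)\ .
\end{align*}
We have thus shown that
\begin{equation}\label{eq:env}
\|F_0\|_{(t)}\lesssim\Omega(t,1)\ ,\qquad\|F_\eta\|_{(t)}\lesssim\Omega(\eps,\delta)\ .
\end{equation}

In particular, all terms above are integrable, and so the integrals with respect to $M_0$ have mean zero. This gives $P_0U_0=\bar\gamma_0\psi_0$, $P_0V_0=\bar\gamma_0$ and $P_0\phi_0=0$. Taking means in \eqref{eq:decomp} and using Lemma~\ref{lem:taylor} with $c_0=R_0f_0$, we obtain
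\[
P_0(U_\eta-U_0)=E_0\int R_0(f_0-f_\eta)(\lambda-\lambda_0)\,du+O(E_0\bar h^2)\ .
\]
By Lemma~\ref{lem:weight}, the absolute value of this quantity is $\lesssim E_0\int h\ell m\,du+E_0q^2\lesssim\Omega(\eps,\delta)$. \qed

\subsection*{Proof of Proposition~\ref{prop:lim}}

Both upper bounds follow from the Cauchy--Schwarz inequality. For the limits, take bounded nonnegative functions $h$ and $d$ with $E_0\int R_0h^2m\,du\leq1$ and $E_0d^2\leq1$. For small $t$, we have $th\in\mathcal H(t)$. Therefore $\liminf\Omega(t,1)/t\geq E_0\bar h$ and, by monotone convergence, $\liminf\Omega(t,t)/t^2\geq E_0\int h\,d\,R_0^{-1/2}m\,du$. By $L_2$ duality, the suprema over $h$ are $I_1$ and $[E_0\{d^2\int mR_0^{-2}du\}]^{1/2}$. The supremum of the latter over $d$ is $I_2$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:mod} shows that $\omega_n\to0$, $r_n\to0$ and $n^{-1}\lesssim\omega_n^2\lesssim r_n$. Let $\mathbb P_{n,k}$ be the empirical distribution of fold $k$. For a large constant $b$, with probability arbitrarily close to one in large samples, $\eta_{k,n}$ is admissible with errors at most $b\eps_n$ and $b\delta_n$. On this event, we condition on the other folds and apply Theorem~\ref{thm:lin} and Lemma~\ref{lem:mean}(a). Constant factors in the arguments are harmless by Lemma~\ref{lem:mod}(a) and the inequality $\|F\|_{(bt)}\leq b\|F\|_{(t)}$. We obtain
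\begin{equation}\label{eq:fold}
\mathbb P_{n,k}(U_{\eta_{k,n}}-U_0)=O_P(r_n)\ ,\qquad(\mathbb P_{n,k}-P_0)U_0=O_P(\omega_n)\ ,
\end{equation}
and likewise for $V$. Hence $\mathbb P_{n,k}\phi_0=O_P(\omega_n)$, and
\[
\frac{\mathbb P_{n,k}U_{\eta_{k,n}}}{\mathbb P_{n,k}V_{\eta_{k,n}}}-\psi_0=\frac{\bar\gamma_0\mathbb P_{n,k}\phi_0+O_P(r_n)}{\bar\gamma_0+O_P(\omega_n+r_n)}=\mathbb P_{n,k}\phi_0+O_P(r_n+\omega_n^2)\ .
\]
The average of $\mathbb P_{n,k}\phi_0$ over folds differs from $\Pn\phi_0$ by $O(n^{-1})\Pn|\phi_0|=O_P(n^{-1})$. This proves (i) and (ii).

For (iii), write $[y]:=n^{-1}(\sum_iy_i^2)^{1/2}$ for $y\in\mathbb R^n$, and identify functions with their vectors of sample values. The second inequality of Lemma~\ref{lem:mean}(a) gives $[\hat U-U_0]+[\hat V-V_0]=O_P(r_n)$ and $[V_0]+[\phi_0]=O_P(\omega_n)$. Since
\[
\hat U-\psi_n\hat V=\bar\gamma_0\phi_0+(\hat U-U_0)-\psi_n(\hat V-V_0)-(\psi_n-\psi_0)V_0\ ,
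\]
we have $[\hat U-\psi_n\hat V]=\bar\gamma_0[\phi_0]+O_P(r_n)$. Dividing by $n^{-1}\sum_i\hat V_i=\bar\gamma_0+O_P(\omega_n+r_n)$ gives (iii). \qed

\subsection*{Proof of Theorem~\ref{thm:gauss}}

Constants may now depend on $P_0$ and $\theta$. Let $b_n:=n^{1/2}\sigma_n$. The function $v$ is nondecreasing, right-continuous, eventually positive and $o(s^2)$. Therefore $b_n\to\infty$ and $v(b_n)=\sigma_n^2$. Define $\mathcal T(s):=E_0\int|f_*|I(|f_*|>s)R_0\lambda_0\,du$ and $\iota(s):=\sup_{s'\geq s}\{v(2s')/v(s')-1\}$. Since $\iota(s)\to0$,
\[
\mathcal T(s)\leq\sum_{j\geq0}\frac{v(2^{j+1}s)-v(2^js)}{2^js}\leq\frac{\iota(s)v(s)}{s}\sum_{j\geq0}\left\{\frac{1+\iota(s)}2\right\}^j=o\left\{\frac{v(s)}s\right\}.
\]
For each fixed $c\in(0,1)$, it follows that $v(cb_n)/\sigma_n^2\to1$ and $n\mathcal T(cb_n)/b_n\to0$. A diagonal argument provides $s_n=o(b_n)$ such that $v(s_n)/\sigma_n^2\to1$ and $n\mathcal T(s_n)/b_n\to0$.

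Set $f_n:=f_*I(|f_*|\leq s_n)$ and $\phi_n:=\zeta+\int f_n\,dM_0$. Given $(W,X)$, $M_0$ is a counting process martingale. Hence $\phi_n$ has mean zero and variance $v(s_n)$. Moreover, $\sup|\phi_n|\lesssim1+s_n=o(b_n)$. By Lindeberg's theorem, $\mathcal N_n:=b_n^{-1}\sum_i\phi_n(O_i)$ converges in distribution to $\mathcal N$. By Chebyshev's inequality, $b_n^{-2}\sum_i\phi_n(O_i)^2\to1$ in probability. Finally, $E\sum_i|\phi_0-\phi_n|(O_i)\leq2n\mathcal T(s_n)=o(b_n)$, so both limits also hold with $\phi_0$ in place of $\phi_n$. Theorem~\ref{thm:main} now yields (i), together with
\begin{equation}\label{eq:central}
n^{1/2}(\psi_n-\psi_0)/\sigma_n=\mathcal N_n+o_P(1)\ .
\end{equation}

For (ii) and large $n$, we obtain $P_{n,\theta}$ by multiplying the observable law of $(W,X)$ by $1+\theta\zeta/b_n$ and the hazard on $[0,\tau]$ by $1+\theta f_n/b_n$. The censoring law and the conditional law of $T$ beyond $\tau$ are unchanged. Weighting the law of $(W,X)$ by the reciprocal of the new survival function gives a target population satisfying (B1). The log-likelihood ratio of the sample is
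\[
\theta\mathcal N_n-\frac{\theta^2\{1+o(1)\}}{2b_n^2}\sum_{i=1}^n\left\{\zeta(O_i)^2+\Delta_iI(Y_i\leq\tau)f_n(Y_i,X_i)^2\right\}=\theta\mathcal N_n-\frac{\theta^2}2+o_P(1)\ ,
\]
again by Chebyshev's inequality. The experiments are thus locally asymptotically normal with unit information.

The relative change in the hazard, $h=|\theta f_n|\lambda_0/(b_nm)$, belongs to $\mathcal H(cn^{-1/2})$ for a constant $c$. Hence $E_0\bar h^2\lesssim r_n$ by Lemma~\ref{lem:mod}. We apply \eqref{eq:id} and Lemma~\ref{lem:taylor} to the kernel $\varphi-\psi_0$. They show that $\Psi(P_{n,\theta})-\psi_0$ is a ratio whose denominator tends to $\bar\gamma_0$ and whose numerator is
\[
\frac{\bar\gamma_0\theta}{b_n}\left\{E_0\zeta^2+E_0\int f_nf_*R_0\lambda_0\,du\right\}+O(E_0\bar h^2+b_n^{-2})=\frac{\bar\gamma_0\theta v(s_n)}{b_n}+O(r_n)\ .
\]
Therefore $n^{1/2}\{\Psi(P_{n,\theta})-\psi_0\}/\sigma_n\to\theta$. Under these two properties, the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vw} is exactly the stated inequality. By \eqref{eq:central} and Le Cam's third lemma, $n^{1/2}\{\psi_n-\Psi(P_{n,\theta})\}/\sigma_n$ converges in distribution to $\mathcal N$ under every $P_{n,\theta}$, which gives equality. \qed

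\subsection*{Proof of Theorem~\ref{thm:unif}}

For the kernel $I(t\geq s)$, we have $U_{\eta,s}=S(s\miid a_0,Z)B_{\eta,s}$, where
\[
B_{\eta,s}:=V_\eta-\int I(u<s)\frac{\beta_\eta}{R_\eta}\,dM_\eta\ .
\]
Lemma~\ref{lem:weight} and the decomposition used in \eqref{eq:decomp} give $\|B_0\|_v\lesssim F_0$ and $\|B_\eta-B_0\|_v\lesssim F_\eta$. At $(a_0,Z)$, we also have $\|S\|_v\leq2$ and $\|S-S_0\|_v\leq2\int|\lambda S-\lambda_0S_0|\,du\lesssim q$. The norm $\|\cdot\|_v$ is submultiplicative and $qF_0\leq F_\eta$. Consequently, $\|U_0\|_v\lesssim F_0$ and $\|U_\eta-U_0\|_v\lesssim F_\eta$. The bias bound of Theorem~\ref{thm:lin} is uniform in $s$. By \eqref{eq:env} and Lemma~\ref{lem:mean}(b), \eqref{eq:fold} therefore holds uniformly in $s$, and the rest of the proof of Theorem~\ref{thm:main}(i)--(ii) is unchanged. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

Constants may depend on $(P_0,m,\kappa,t_0)$, but not on $(n,\eps,\delta)$ or on the small number $\theta\in(0,1/40]$ chosen below. By (A2) and (D2), $R_0\asymp G_0\asymp G^*$, and the target conditional density $\lambda_0S_0$ of $T$ is of order $m$ on $[0,\tau]$. It suffices to prove the bound for each of the two summands separately.

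\medskip\noindent\emph{Step 1: reductions.} Let $(h,d)$ be feasible in \eqref{eq:mod}, let $a_1:=1-a_0$, and let $p(z):=1-\pi_0(z)$. Define on the group $a=a_0$ the pair
\[
h'(u,a_0,z):=p(z)^{1/2}h(u,a_1,z)\frac{m(u,a_1,z)}{\kappa m(u,a_0,z)}\ ,\qquad d'(a_0,z):=p(z)^{1/2}d(a_1,z)\ .
\]
By (D3), this pair is feasible, and its objective value is at least $\kappa^{-5/2}$ times the contribution of group $a_1$ to the original value. We thus lose only a constant factor by requiring $h=0$ for $a\neq a_0$.

For the second summand, we may also require $h=0$ where $G^*>1/2$. Indeed, $R_0\gtrsim1$ on that region, so it contributes $O(\eps\delta)$. On the other hand, by (D4), constant choices of $h$ and $d$ on $\{a=a_0,G^*\leq1/2\}$ already achieve order $\eps\delta$.

Finally, at the cost of a factor of two, we may take $h$ to be supported on one side of $t_0$. Replacing $\varphi$ by $1-\varphi$ if necessary, which gives an equivalent problem, we assume that $\varphi=0$ on the support of $h$.

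\medskip\noindent\emph{Step 2: product perturbations.} Let $\xi(w,x)$ and $\chi(t,x)$ be bounded in absolute value by $1/8$ and vanish for $a\neq a_0$. Suppose also that $\chi=0$ whenever $t>\tau$ or $\varphi=1$. Let $P$ be obtained by multiplying the observable law of $(W,T,C,X)$ by $(1+\xi)(1+\chi)$ and normalizing. It arises from the target law tilted by the same factor. This preserves (B1), (B2) and $Q_0$, and $1/2\leq dP/dP_0\leq2$.

To bound the nuisance errors, we define $\tilde\chi(t,x):=E^*\{\chi(T,x)\miid T>t,X=x\}$ and
\[
e_1(x)^2:=\int G_0\chi^2\lambda_0\,du\ ,\qquad e_2(x):=\sup_w\,G_0(w\miid x)^{-1/2}\int_{[0,w]}|\xi|\,dG_0\ .
\]
Jensen's inequality gives $\tilde\chi(t,x)^2\leq\int_t^\tau\chi^2\lambda_0\,du$. Hence $G_0\tilde\chi^2\leq e_1^2$ and $\int\tilde\chi^2dG_0\leq e_1^2$. With $N(x)$ a normalizing constant, the components of $P$ are
\[
\lambda_P=\lambda_0\frac{1+\chi}{1+\tilde\chi}\leq m\ ,\qquad dG_P=\frac{(1+\xi)(1+\tilde\chi)}{N(x)}\,dG_0\ ,\qquad P(dx)\propto N(x)P_0(dx)\ .
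\]
The squared hazard error is therefore $\lesssim E_0\int G_0(\chi^2+\tilde\chi^2)\lambda_0\,du\lesssim E_0e_1^2$. Next,
\[
\int_{[0,w]}|(1+\xi)(1+\tilde\chi)-1|\,dG_0\lesssim(e_1+e_2)G_0(w\miid x)^{1/2}\ .
\]
Taking $w=\tau$ gives $|N-1|\lesssim e_1+e_2$, and so $|\pi_P-\pi_0|(z)\lesssim(e_1+e_2)(a_0,z)$. It also follows that $|H_P-H_0|(w,u\miid x)\lesssim(e_1+e_2)G_0(w\miid x)^{1/2}$. Since $H_0(w,u\miid x)\geq G_0(w\miid x)/\kappa$, we obtain $|H_P^{1/2}-H_0^{1/2}|\lesssim e_1+e_2$. Recalling that $\eps\leq\delta$, we conclude that for small enough $\theta$,
\begin{equation}\label{eq:member}
E_0e_1^2\lesssim\theta^2\eps^2\quad\text{and}\quad E_0e_2^2\lesssim\theta^2\delta^2\qquad\text{imply}\qquad P\in\mathcal P(\eps,\delta)\ .
\end{equation}

To compute the estimand, let $\pi^*(z):=P^*(A=a_0\miid Z=z)\geq e^{-\kappa}/\kappa$. Let $N_1(z)$ and $N_2(z)$ be the means of $1+\xi$ and $1+\chi$ under $P^*$ given $X=(a_0,z)$. Under the tilted target law, the regression function is $\mu_0/N_2$, and the covariate law is reweighted by $\pi^*N_1N_2+1-\pi^*\in[1/2,2]$. Since $E^*(\mu_0-\psi_0)=0$,
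\begin{equation}\label{eq:shift}
\begin{split}
\Psi(P)-\psi_0&=\frac{E^*\Xi(Z)}{E^*(\pi^*N_1N_2+1-\pi^*)}\ ,\\
\Xi&:=\pi^*\mu_0(N_1-1)+\pi^*\psi_0(1-N_1N_2)+(1-\pi^*)\mu_0(N_2^{-1}-1)\ .
\end{split}
\end{equation}

\medskip\noindent\emph{Step 3: the first summand.} Choose $h\in\mathcal H(n^{-1/2})$ as in Step~1 with $E_0\bar h\gtrsim\Omega(n^{-1/2},1)$, and set $\xi:=0$ and $\chi:=-\theta h$. By \eqref{eq:member}, $P\in\mathcal P(\eps,\delta)$. Each term of $\Xi$ is nonnegative, and the middle one gives $\Psi(P)-\psi_0\gtrsim\theta\Omega(n^{-1/2},1)$. The chi-squared divergence of $P$ from $P_0$ is $\lesssim E_0\chi(T,X)^2\leq E_0e_1^2\lesssim\theta^2/n$. For small $\theta$, the total variation distance between $P^n$ and $P_0^n$ is thus at most $1/2$. The two error probabilities of any test then sum to at least $1/2$. Under one of the two laws, any estimator must therefore miss by half the separation with probability at least $1/4$.

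\medskip\noindent\emph{Step 4: nested perturbations.} Choose $(h,d)$ as in Step~1 with objective value $\gtrsim\Omega(\eps,\delta)$. We replace $d$ by $\min\{1,\max(d,\delta)\}$. This does not reduce the objective, and $E_0d^2\leq2\delta^2$. We work in the group $a=a_0$ and suppress $x$.

Let $J\geq1$ be the smallest integer with $2^{-J}\leq d^2$, and set $\rho_j:=\theta d\,2^{j/2}$ for $j=1,\ldots,J$. Then $\theta\leq\rho_J\leq2^{1/2}\theta$. When $G^*(t)\leq1/2$, let $j(t)$ be the largest $j\leq J$ with $G^*(t)\leq2^{-j}$. Either $j(t)=J$ or $G^*(t)>2^{-j(t)-1}$, and so
\begin{equation}\label{eq:rho}
\rho_{j(t)}\gtrsim\theta\min\{1,d/R_0(t)^{1/2}\}\ .
\end{equation}
Partition the covariate space into $M$ cells of $P_0$-probability $1/M$, which is possible by (D1). Independently in each cell, draw independent uniform signs $\varsigma_1,\varsigma_2,\ldots$, and set
\[
\xi(w):=\sum_{j=1}^J\varsigma_j\rho_jI\{G^*(w)\leq2^{-j}\}\ ,\qquad\chi(t):=\theta h(t)\{\varsigma_{j(t)}-\rho_{j(t)}\}\ ,
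\]
with $\chi=0$ off the support of $h$. Then $|\xi|\leq5\theta$ and $|\chi|\leq2\theta h$. Since $P^*\{G^*(W)\leq s\miid X\}\leq s$,
\[
\int_{[0,w]}|\xi|\,dG_0\lesssim\theta d\sum_{j\geq1}2^{j/2}\min\{G^*(w),2^{-j}\}\lesssim\theta d\,G_0(w)^{1/2}\ .
\]
Thus $e_2\lesssim\theta d$ and $E_0e_1^2\lesssim\theta^2\eps^2$. By \eqref{eq:member}, the resulting law $P_\varsigma$ belongs to $\mathcal P(\eps,\delta)$ for every choice of signs.

Averaging over the signs gives the identity on which the construction rests:
\begin{equation}\label{eq:key}
E_\varsigma\left[\{1+\xi(w)\}\{1+\chi(t)\}\right]=1-\theta h(t)\rho_{j(t)}I\{G^*(w)>2^{-j(t)}\}\ .
\end{equation}
The right side equals one whenever $w\leq t$, because then $G^*(w)\leq G^*(t)\leq2^{-j(t)}$. On average, the perturbation therefore acts only on persons who are never sampled.

\medskip\noindent\emph{Step 5: the second summand.} We keep $n$ fixed and let $M\to\infty$. The normalizing constant $E_0\{(1+\xi)(1+\chi)\}$ lies in $[1/2,2]$, and its mean over the signs is one by \eqref{eq:key}. It is a sum of $M$ independent terms of size $O(1/M)$, and so it tends to one in probability. Outside an event of probability at most $n^2/M$, the $n$ observations fall in distinct cells. In that case, \eqref{eq:key} shows that the product of their unnormalized likelihood ratios has mean one over the signs. Hence $E_\varsigma P_\varsigma^n$ tends to $P_0^n$ in total variation.

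It remains to separate the estimands. We have $E_\varsigma N_1=1$ and $E_\varsigma N_2\leq1$, so that $E_\varsigma N_2^{-1}\geq1$ by Jensen's inequality. Integrating \eqref{eq:key} over the target law and using $j(t)\geq1$ gives
\[
E_\varsigma(1-N_1N_2)\geq\frac\theta2\int h(u)\rho_{j(u)}\lambda_0(u)S_0(u)\,du\ .
\]
By \eqref{eq:shift} and \eqref{eq:rho}, $E_\varsigma E^*\Xi\gtrsim\theta^2\Omega(\eps,\delta)$. The variance of $E^*\Xi$ over the signs is $O(1/M)$. Hence, for a constant $c>0$, we have $\Psi(P_\varsigma)-\psi_0\geq2c\,\Omega(\eps,\delta)$ with probability tending to one. For any estimator $T_n$, it follows that
\[
P_0^n\{|T_n-\psi_0|\geq c\,\Omega(\eps,\delta)\}+E_\varsigma P_\varsigma^n\{|T_n-\Psi(P_\varsigma)|\geq c\,\Omega(\eps,\delta)\}\geq1-o(1)
\]
as $M\to\infty$. This completes the proof. \qed

\section*{Part B: calculations for the examples}

We begin with Example~2. We substitute $s=(u/\tau)^{p_W}$. By Lemma~\ref{lem:mod}(a), the order of $\Omega$ is unchanged if $R_0$ is replaced by $s$ and $m\,du$ by $s^{\alpha-1}ds$ on $(0,1]$. Splitting the integral at $0\leq s_1\leq s_2\leq1$ and using the Cauchy--Schwarz inequality, we obtain
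\begin{align}
\Omega(\eps,\delta)&\lesssim s_1^\alpha+\delta\int_{s_1}^{s_2}s^{\alpha-3/2}ds+\eps\delta\left(\int_{s_2}^1s^{\alpha-3}ds\right)^{1/2},\label{eq:split}\\
\Omega(\eps,1)&\lesssim s_2^\alpha+\eps\left(\int_{s_2}^1s^{\alpha-2}ds\right)^{1/2}.\notag
\end{align}
We take $s_2=\eps^{2/(1+\alpha)}$. The first inequality with $\eps=\delta$ and $s_1=\delta^2$, and the second with $\eps=n^{-1/2}$, give the upper bounds in Table~\ref{tab}. The lower bounds for $\Omega(\eps,\eps)$ follow by taking $d\equiv\eps$ and $h$ a small constant multiple of
\[
I(s\leq s_2)\ \text{ if }\alpha<2\ ,\qquad\frac{\eps s^{-3/2}I(s>s_2)}{\{\log(1/\eps)\}^{1/2}}\ \text{ if }\alpha=2\ ,\qquad\eps\ \text{ if }\alpha>2\ .
\]
Those for $\Omega(\eps,1)$ follow by taking $h$ a small constant multiple of
\[
I(s\leq s_2)\ \text{ if }\alpha<1\ ,\qquad\frac{\eps s^{-1}I(s>s_2)}{\{\log(1/\eps)\}^{1/2}}\ \text{ if }\alpha=1\ ,\qquad\eps\ \text{ if }\alpha>1\ .
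\]

In Example~1, we have $\alpha=1$. Taking $s_1=0$ and $s_2=\eps$ in \eqref{eq:split} gives $\Omega(\eps,\delta)\lesssim\eps^{1/2}\delta$. When $\delta^2\leq\eps$, the choices $h=I(s\leq\eps)$ and $d\equiv\delta$ give the reverse inequality.

To evaluate $v$, we note that $c_*$ is right-continuous in $u$ and bounded in absolute value by some constant $b$. For $u\geq b\kappa/s$, we have $|f_*|\leq s$. Smaller values of $u$ contribute at most $s^2E_0\int_0^{b\kappa/s}R_0\lambda_0\,du=O(1)$ to $v(s)$. For each $x$,
\[
\frac1{\log s}\int_{b\kappa/s}^\tau\frac{c_*^2\lambda_0}{R_0}\,du\ \longrightarrow\ \frac{c_*(0,x)^2\lambda_0(0\miid x)}{\dot R_0(x)}\ ,
\]
and the left side is bounded uniformly in $x$ for large $s$. Dominated convergence gives $v(s)\sim2\sigma_*^2\log s$. The equation $b_n^2=nv(b_n)$ then implies that $\log b_n\sim\frac12\log n$, and so $\sigma_n^2\sim\sigma_*^2\log n$.

Finally, consider a survival probability. We have $L_0(0,z)=\mu_0(z)$. Since $G_0(0\miid x)=R_0(0\miid x)=0$, we also have $\Gamma_0(0,x)=\gamma_0(x)$. As $\beta_0(a_0,z)\geq\gamma_0(a_0,z)\geq1$, it follows that $c_*(0,a_0,z)\leq-\psi_0/\bar\gamma_0<0$. This proves the stated condition for $\sigma_*^2>0$.

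\end{document}
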